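# RECOVERING A DISTRIBUTION FROM ITS SIMPLICIAL DEPTH: GENERIC UNIQUENESS ON SPHERES AND IN EUCLIDEAN SPACE

Claude

*Autonomous unpublished manuscript*

In every dimension $d\ge2$, a generic density is determined by its *simplicial depth* (SD) on $\mathbb R^d$, or its *angular simplicial depth* (ASD) on the sphere, among all probability distributions. "Generic" refers to a dense $G_\delta$ set of densities, in any Sobolev space $W^{k,1}$ on $\mathbb R^d$ and in $L^1$ on the sphere. At such a density, convergence of depths forces weak convergence of distributions. On the two-dimensional sphere, each member of an open dense set of positive smooth densities has a neighborhood on which ASD is one-to-one, with a two-sided Lipschitz estimate in Sobolev norms. The proofs reduce both problems to ASD on a circle.

**1. Introduction.** This article asks how much of a distribution is retained by its simplicial depth. Liu and Singh (1992) extended the depth of Liu (1990) to directional data and used it to characterize antipodal symmetry. For continuous densities, that symmetry is equivalent to $\mathrm{ASD}\equiv1/4$ on the circle and to $\mathrm{ASD}\equiv1/8$ on the sphere. Very different distributions can therefore share one depth function. If depth is to serve as a substitute for the distribution function, one needs to know whether this loss of information is the rule or the exception.

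The corresponding question for Tukey's depth has a long history. That depth determines empirical and atomic distributions [Struyf and Rousseeuw (1999), Koshevoy (2002)] and distributions with smooth depth contours [Kong and Zuo (2010)], but not all distributions [Nagy (2021)]. For SD, Laketa and Nagy (2023) reconstruct atomic distributions under mild conditions. We know of no published result showing that a density in dimension two or more is determined among all distributions by its SD or ASD. Later work on the other two depths of Liu and Singh, angular Tukey's depth (ATD) and arc distance depth (ADD), includes Nagy and Laketa (2024) and Pandolfo, Paindaveine and Porzio (2018).

We show that the loss of information is exceptional, in two senses.

1. *Global uniqueness in every dimension $d\ge2$.* For each $0\le k\le\infty$, a dense $G_\delta$ set of densities in $W^{k,1}(\mathbb R^d)$ is determined by SD. A dense $G_\delta$ set of densities in $L^1$ of the $d$-dimensional sphere is determined by ASD. The competing distribution is arbitrary, and the inverse map is continuous at these densities (Theorem 4.1). By contrast, the densities on the sphere determined by ATD or ADD form a nowhere dense set.
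2. *Local uniqueness and stability in dimension two.* Near a smooth density satisfying two explicit nondegeneracy conditions, the depth and finitely many moments determine the density. This includes SD for compactly supported smooth planar densities that are positive on a connected set and have no center of angular symmetry. For an open dense set of positive smooth densities on the sphere, no moments are needed (Theorem 5.1).

We do not prove that every density on $\mathbb R^d$ is determined by SD. On spheres that statement fails even without antipodal symmetry (Example 6.1).

Both theorems rest on two identities of Liu and Singh for the circle, which are recalled in Section 2. Section 3 shows that the ASD of a circular projection can be read off from the singularities of ASD in any dimension. Section 4 proves the global theorem. In Section 5 the same two identities give the real and imaginary parts of the symbol of the linearized depth, and show that it is elliptic. Section 6 contains concluding remarks.

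**2. Definitions and notation.**

*The depths.* Let $S_d$ be the unit sphere in $\mathbb R^p$, where $p=d+1$, and write pos for the positive hull. For any distribution $H$ on $S_d$,

$$\mathrm{ASD}_H(\theta)=P\big(\theta\in\operatorname{pos}(W_1,\dots,W_p)\big),$$

where the $W_i$ are i.i.d. from $H$. This makes sense for every nonzero $\theta\in\mathbb R^p$.

We identify $\mathbb R^d$ with the open upper hemisphere by $x\mapsto(x,1)/|(x,1)|$. For a distribution on $\mathbb R^d$, ASD then equals SD on this hemisphere and vanishes elsewhere. The norm $\|\cdot\|_1$ refers to normalized surface measure. For distributions on $\mathbb R^d$, convergence of ASD in this norm is convergence of SD in $L^1_{\rm loc}$.

DEFINITION. A distribution $H$ on $S_d$ (on $\mathbb R^d$) is *recoverable* if every sequence of distributions $G_k$ on $S_d$ (on $\mathbb R^d$) with $\|\mathrm{ASD}_{G_k}-\mathrm{ASD}_H\|_1\to0$ converges weakly to $H$.

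In particular, no other distribution has the same depth as a recoverable one, even almost everywhere.

*The imbalance of a hemisphere.* For a finite signed measure $G$, let $\check G$ be its image under $x\mapsto-x$, and put

$$D_G(u)=\int\operatorname{sgn}(u\cdot x)\,dG(x),\qquad \operatorname{sgn}0=0.$$

The function $D_G$ is continuous at $u$ whenever $|G|(u^\perp)=0$. We use the following standard facts [see Rubin (1999)]. The map $G\mapsto D_G$ multiplies the spherical harmonics of each odd degree by a nonzero constant, it is a bijection of the smooth odd functions, and

$$D_G=0\ \text{a.e.}\quad\text{if and only if}\quad G=\check G.\tag{2.1}$$

A point $\theta$ is *balanced* for $G$ if $D_G(u)=0$ for all $u\perp\theta$.

*Two identities on the circle.* Let $\beta$ be a finite signed measure on the circle. Let $K_\beta(\varphi)$ be the $\beta\otimes\beta$ measure of the linearly independent pairs whose open short arc contains $\varphi$. Put

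$$\Delta_\beta(\varphi)=\beta\big((\varphi,\varphi+\pi)\big)-\beta\big((\varphi-\pi,\varphi)\big),$$

which is $D_\beta$ evaluated at the angle $\varphi+\pi/2$. Then

$$dK_\beta=2\Delta_\beta\,d\beta,\tag{2.2}$$

$$K_\beta(\varphi)+K_\beta(\varphi+\pi)=\text{const}-\tfrac12\Delta_\beta(\varphi)^2\quad\text{a.e.}\tag{2.3}$$

These are Propositions 3.1 and 3.4 of Liu and Singh (1992), written for general measures. For (2.2), note that the indicator of an arc has derivative $+1$ at its first endpoint and $-1$ at its last, and integrate over pairs. For (2.3), the left side counts the pairs separated by the diameter through $\varphi$, less the antipodal pairs, whose measure is a constant.

**3. Reduction of ASD to the circle.** Let $d\ge2$ and let $v_1,\dots,v_{d-1}\in\mathbb R^p$ be linearly independent. Put

$$L_j=\operatorname{span}(v_1,\dots,v_j),\qquad L_j^\pm=L_{j-1}\pm(0,\infty)v_j,\qquad \Pi=L_{d-1},$$

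with $L_0=\{0\}$. For a distribution $G$, define

$$\kappa_G=\prod_{j=1}^{d-1}\big[G(L_j^+)-G(L_j^-)\big].$$

Project the part of $G$ outside $\Pi$ orthogonally onto the plane $\Pi^\perp$, and then radially onto the unit circle of that plane. Call the result $\beta_G$, and let $\beta_G^c$ be its nonatomic part. The function $\Delta_G=\Delta_{\beta_G}$ is the restriction of $D_G$ to this circle, turned through a right angle.

PROPOSITION 3.1. *Suppose that $G_k\to G$ weakly on $S_d$ and $\|\mathrm{ASD}_{G_k}-\mathrm{ASD}_H\|_1\to0$. Then, on the unit circle of $\Pi^\perp$,*

$$\kappa_GD_G^2-\kappa_HD_H^2\ \text{ is a.e. constant},\tag{3.1}$$

$$\kappa_G\,\Delta_G\,d\beta_G^c=\kappa_H\,\Delta_H\,d\beta_H^c.\tag{3.2}$$

ASD is not weakly continuous, so we may not assume that $\mathrm{ASD}_G=\mathrm{ASD}_H$. The proof takes iterated jumps along a flag of subspaces, a device familiar from hyperplane arrangements [Varchenko and Gel'fand (1987)].

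PROOF. *Step 1.* To unit vectors $W_1,\dots,W_p$ we attach, measurably, unit vectors $U_1,\dots,U_p$ such that

$$U_i\cdot W_j=0\quad(i\ne j),\qquad U_i\cdot W_i\ge0.\tag{3.3}$$

If the $W_j$ form a basis, (3.3) determines the $U_i$. Otherwise we take all the $U_i$ orthogonal to all the $W_j$, with $U_1=-U_2$. In both cases the cone $C(U)=\{x:U_i\cdot x>0\text{ for all }i\}$ is the interior of $\operatorname{pos}(W)$.

Along a subsequence, the laws of $(W,U)$ under $G_k$ converge weakly. In the limit the $W_j$ are i.i.d. from $G$, and the closed conditions (3.3) still hold. Since $U\mapsto 1_{C(U)}$ is continuous into $L^1$, the limit law satisfies

$$\mathrm{ASD}_H=E\,1_{C(U)}\quad\text{a.e.}\tag{3.4}$$

*Step 2.* For $t\in(\mathbb R\setminus\{0\})^{d-1}$ and $y\in\Pi^\perp$, put

$$x_\varepsilon=\sum_j\varepsilon^{j-1}t_jv_j+\varepsilon^{d-1}y,\qquad s_j=\operatorname{sgn}t_j.$$

If $U_i$ is not orthogonal to $\Pi$, its *level* $l(i)$ is the least $j$ with $U_i\cdot v_j\neq0$. As $\varepsilon\downarrow0$, the indicator $1_{C(U)}(x_\varepsilon)$ tends to

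$$\prod_{U_i\not\perp\Pi}1\{s_{l(i)}=\operatorname{sgn}(U_i\cdot v_{l(i)})\}\prod_{U_i\perp\Pi}1\{U_i\cdot y>0\}.$$

Multiply this by $s_1\cdots s_{d-1}$, sum over all choices of signs, and call the result $r_U(y)$. Each map $(t,y)\mapsto x_\varepsilon$ preserves null sets. Letting $\varepsilon\downarrow0$ along a sequence in (3.4), we see that $E\,r_U(y)$ is determined for a.e. $y$ by $\mathrm{ASD}_H$ alone.

*Step 3.* We have $r_U=0$ unless all $d-1$ levels occur. Suppose they do. Then at most two of the $U_i$ are orthogonal to $\Pi$.

If $W_j\in L_k\setminus L_{k-1}$, every $U_i$ of level $k$ has $U_i\cdot W_j\ne0$, so $i=j$ by (3.3). Hence

$$W_j\in\Pi\ \text{ implies that }U_j\text{ has a level and shares it with no other }U_i.\tag{3.5}$$

There are four cases.

(I) No $U_i$ is orthogonal to $\Pi$. Then $r_U$ is constant.

(II) Exactly one, $U_i$, is orthogonal to $\Pi$. Then $r_U$ is a multiple of $1\{U_i\cdot y>0\}$. Two other vectors $U_j,U_q$ share a level. By (3.3) and (3.5), $W_j$ and $W_q$ lie in $U_i^\perp\setminus\Pi$.

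(III) Two parallel vectors $U_i,U_q$ are orthogonal to $\Pi$. Again $r_U$ is a multiple of $1\{U_i\cdot y>0\}$, and now $W_i$ and $W_q$ lie in $U_i^\perp\setminus\Pi$.

(IV) Two independent vectors are orthogonal to $\Pi$. Relabel so that $l(j)=j$ for $j\le d-1$. Then $U$ is a basis, and $W$ is its dual basis up to positive factors. This happens exactly when $W_j\in L_j^+\cup L_j^-$ for $j\le d-1$ and the projections of $W_d,W_{d+1}$ on $\Pi^\perp$ are independent. In that event $r_U$ is the indicator of the open wedge spanned by these projections, with a factor $-1$ for each $j$ such that $W_j\in L_j^-$.

In (II) and (III), two independent observations project onto the same line of $\Pi^\perp$, namely the line normal to $U_i$. Almost surely such a line carries an atom of $\beta_G$, so only countably many values of $U_i$ contribute. In (IV) there are $p!/2$ mutually exclusive labelings. Therefore, for unit vectors $y$,

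$$E\,r_U(y)=\frac{p!}{2}\,\kappa_GK_{\beta_G}(y)+c_0+\sum_{k\ge1}c_k1\{u_k\cdot y>0\},\qquad\sum|c_k|<\infty.$$

The constant sequence $G_k=H$ represents the same function in this form with $H$ in place of $G$. Adding the values at $y$ and $-y$ and using (2.3) gives (3.1). Comparing the nonatomic parts of the derivatives and using (2.2) gives (3.2). □

In the setting of Proposition 3.1, call $u$ *ordinary* if $(G+H)(u^\perp)=0$. By Fubini's theorem, almost every $u$ is ordinary.

COROLLARY 3.1. *Assume the hypotheses of Proposition 3.1.*

(a) *Let the great circle $\gamma$ be a limit of circles $\Pi^\perp\cap S_d$ for which $\kappa_H\ne0$. Then the points $(D_H(u)^2,D_G(u)^2)$, for ordinary $u\in\gamma$, lie on one straight line.*

(b) *Suppose that $D_G=cD_H$ a.e. on $S_d$. Suppose also that for some choice of the $v_j$ we have $\kappa_H\neq0$ and $D_H^2$ is not a.e. constant on $\Pi^\perp\cap S_d$. Then $G-\check G=c(H-\check H)$ and $c^{d+1}=1$.*

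PROOF. For (a), approximate any three ordinary points of $\gamma$ by points of a circle $\Pi^\perp\cap S_d$ at which (3.1) holds. Collinearity passes to the limit, because $D_G$ and $D_H$ are continuous at ordinary points.

The first assertion of (b) follows from (2.1). It gives $D_G=cD_H$ everywhere and $\kappa_G=c^{d-1}\kappa_H$. Now apply (3.1). □

**4. Global uniqueness in every dimension.** Here $W^{k,1}(\mathbb R^d)$ is the space of functions whose weak derivatives up to order $k$ are integrable. For $k=\infty$ it carries its usual Fréchet topology, and its members are smooth with bounded derivatives.

THEOREM 4.1. *Let $d\ge2$, and let $\mathcal D$ be one of the following complete metric spaces:*

(a) *the probability densities in $W^{k,1}(\mathbb R^d)$, for a fixed $0\le k\le\infty$;*

(b) *the probability densities in $L^1(S_d)$.*

*Then the recoverable densities form a dense $G_\delta$ subset of $\mathcal D$.*

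We first show that a small contamination by atoms makes the depth determine the whole distribution. In $\mathbb R^d$ the atoms are placed at infinity, that is, on the equator.

PROPOSITION 4.1 (In Euclidean space). *Let $v_1,v_2,\dots$ be dense in an open hemisphere of the unit sphere of $\mathbb R^d$, with any $d$ of them linearly independent. Let*

$$H=H_0+\sum_jm_j\delta_{(v_j,0)},\qquad m_j>0,$$

*be a distribution, where $H_0$ has a positive density on $\mathbb R^d$ and mass greater than $1/2$. If $G_k$ are distributions on $\mathbb R^d$ and $\|\mathrm{ASD}_{G_k}-\mathrm{ASD}_H\|_1\to0$, then $G_k\to H$ weakly on $S_d$.*

PROOF. Let $G$ be a subsequential weak limit. It is carried by the closed upper hemisphere. Let $G_0$ be its part in $\mathbb R^d$. For a unit vector $u\in\mathbb R^d$ and $t\in\mathbb R$, put

$$a(u,t)=D_H((u,-t)),\qquad b(u,t)=D_G((u,-t)).$$

As a function of $t$, $b$ is nonincreasing, while $a$ is continuous and strictly decreasing with a zero $t_0(u)$.

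Let $\Pi$ be spanned by $d-1$ of the atoms, and let $u$ be normal to the corresponding $v_j$. Then $\kappa_H$ is the product of their masses. By (3.1), $b(u,\cdot)$ varies continuously through an interval of values on one side of $t_0(u)$. Thus $G_0$ is not purely atomic. The normals $u$ obtained in this way are dense.

By Fubini's theorem, almost every $u$ has two properties:

- the equatorial parts of $G$ and $H$ give no mass to $(u,0)^\perp$;
- $(G_0\otimes G_0)\{x\ne y,\ u\cdot x=u\cdot y\}=0$, so the jumps of $b(u,\cdot)$ come only from atoms of $G_0$.

Fix such a $u$. Corollary 3.1(a) gives constants $\alpha,\lambda$ such that

$$b(u,t)^2=\alpha\,a(u,t)^2+\lambda$$

at all continuity points of $b(u,\cdot)$. Since $G_0$ is not purely atomic, $\alpha\ne0$. The square of a monotone function cannot first increase and then decrease, so $\alpha>0$. It follows that $\lambda\ge0$ and

$$b=\operatorname{sgn}(a)\sqrt{\alpha a^2+\lambda}\qquad\text{for }t\ne t_0(u).$$

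In particular, $b(u,\cdot)$ can jump only at $t_0(u)$.

If $G_0$ had an atom $z$, we would have $a(u,u\cdot z)=0$ for almost every $u$. This is impossible, since $u\mapsto a(u,u\cdot z)$ jumps by $2m_1$ across $v_1^\perp$ at every point not orthogonal to another $v_j$. Hence $G_0$ has no atoms, $\lambda=0$ and $b=\sqrt\alpha\,a$.

Letting $t\to\pm\infty$ and subtracting shows that $\sqrt\alpha=G_0(\mathbb R^d)/H_0(\mathbb R^d)$. This is a positive number $c$ independent of $u$. Corollary 3.1(b) gives $c=1$ and $G-\check G=H-\check H$. Since $H$ and $\check H$ are mutually singular, $G\ge H$, and so $G=H$. □

On the sphere we must also recover the antipodally symmetric part of the distribution, which hemisphere probabilities do not see. This is the role of (3.2).

PROPOSITION 4.2 (On the sphere). *Let $h$ be a density on $S_d$ and let $\varepsilon>0$. There are points $x_1,x_2,\dots$, any $p$ of them linearly independent, and masses $m_j>0$ with $\sum m_j\le\varepsilon$, such that the distribution $H$ proportional to $h+\sum m_j\delta_{x_j}$ is recoverable.*

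PROOF. *Step 1.* Take a dense sequence $x_j$ with the stated independence, and put $\Gamma_j=x_j^\perp\cap S_d$. Call the circle $\Pi^\perp\cap S_d$ *special* if $v_1,\dots,v_{d-1}$ are chosen among the $x_j$. For a special circle, $\kappa_H>0$. Every great circle is a limit of special ones.

Choose the $m_j$ independently and uniformly in $(0,\varepsilon2^{-j})$, and write $a=D_H$. For fixed $u\ne\pm v$, each of the events $a(u)=0$ and $a(u)^2=a(v)^2$ has probability zero. Indeed, by density, some $x_j$ gives $u\cdot x_j$ and $v\cdot x_j$ the same nonzero sign, and another gives them opposite signs. By Fubini's theorem we can fix the masses so that:

- $a\ne0$ a.e. on $S_d$, on each $\Gamma_j$ and on each special circle;
- $a^2$ is not a.e. constant on any special circle.

After normalizing, write $H=H_0+\sum m_j\delta_{x_j}$.

Suppose that $\|\mathrm{ASD}_{G_k}-\mathrm{ASD}_H\|_1\to0$, and let $G$ be a subsequential weak limit. Put $b=D_G$ and $o_j=G\{x_j\}-G\{-x_j\}$. On a special circle the right side of (3.2) is nonzero, so $\kappa_G\ne0$. Taking $v_1=x_j$ gives $o_j\ne0$.

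*Step 2.* Call $u\in\Gamma_j$ *good* if $a(u)\neq0$ and $(G+H)(u^\perp\setminus\{\pm x_j\})=0$. Almost every point of $\Gamma_j$ is good. At a good point, the limits of $(a^2,b^2)$ from the two sides of $\Gamma_j$ are

$$\big((a(u)\pm m_j)^2,\ (b(u)\pm o_j)^2\big).$$

Their first coordinates differ, so they span a nonvertical line $\ell(u)$.

Let $u\in\Gamma_i$ and $v\in\Gamma_j$ be good, with $i\ne j$. Then $u\notin\Gamma_j$, $v\notin\Gamma_i$ and $(G+H)(u^\perp\cap v^\perp)=0$. Thus the great circle through $u$ and $v$ crosses both $\Gamma_i$ and $\Gamma_j$, and all but countably many of its points are ordinary. Corollary 3.1(a) gives $\ell(u)=\ell(v)$.

All these lines therefore coincide. Let $\alpha$ be their slope. Computing it from the two points above gives $b(u)o_j=\alpha\,a(u)m_j$. Since $o_j\ne0$, the ratio $b/a$ is constant on the good points of each $\Gamma_j$.

*Step 3.* Let $w,w'$ be ordinary points at which $a\ne0$. As $d\ge2$, some subsequence of the $x_j$ converges to a point orthogonal to both. We can then approximate $w$ and $w'$ by good points of a common $\Gamma_j$. By continuity, $b(w)/a(w)=b(w')/a(w')$.

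Hence $b=ca$ a.e. for a constant $c$. Corollary 3.1(b) gives $G-\check G=c(H-\check H)$ and $c^{d+1}=1$. On every special circle, (3.2) now reads

$$c^d\,\Delta_H\,d\beta_G^c=\Delta_H\,d\beta_{H_0}.$$

The measure $\beta_{H_0}$ is nonzero and absolutely continuous, and $\Delta_H\ne0$ a.e. Thus $c^d>0$. It follows that $c=1$ and $\beta_G^c\ge\beta_{H_0}$.

*Step 4.* We now have $G\{x_j\}\ge o_j=m_j$. So $G'=G-\sum m_j\delta_{x_j}$ is a positive measure with the same mass as $H_0$. On every special circle $\beta_{G'}\ge\beta_{H_0}$, and comparison of total masses forces equality.

The signed measure $\tau=G'-H_0=G-H$ satisfies $\tau=\check\tau$, and

$$\int\operatorname{sgn}(u\cdot x)\operatorname{sgn}(v\cdot x)\,d\tau(x)=0$$

whenever $u$ and $v$ lie on one special circle. Such pairs are dense, so the identity holds for all ordinary $u$ and $v$. Fix an ordinary $v$. The measure $\operatorname{sgn}(v\cdot x)\,d\tau(x)$ is odd, so (2.1) shows that it vanishes. Hence $\tau=0$. □

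PROOF OF THEOREM 4.1. Fix a metric for weak convergence on $S_d$. For $\Psi\in L^1(S_d)$, put

$$w(\Psi)=\lim_{\eta\downarrow0}\operatorname{diam}\{G:\|\mathrm{ASD}_G-\Psi\|_1<\eta\}.$$

Here $G$ ranges over all distributions on $\mathbb R^d$ in case (a), and on $S_d$ in case (b). The function $w$ is upper semicontinuous, and $h\mapsto\mathrm{ASD}_h$ is continuous on $\mathcal D$. Thus the sets

$$\mathcal U_r=\{h\in\mathcal D:w(\mathrm{ASD}_h)<1/r\},\qquad r=1,2,\dots,$$

are open. Their intersection is the set of recoverable densities. By Baire's theorem it suffices to show that each $\mathcal U_r$ is dense.

In case (a), let $\phi$ be the standard normal density. By mixing with $\phi$, we may start from a positive $h\in\mathcal D$. For $0<\varepsilon<1/2$ and $v_j$ as in Proposition 4.1, put

$$h_R=(1-\varepsilon)h+\varepsilon\sum_j2^{-j}\phi(\cdot-Rv_j).$$

Every Sobolev seminorm of $h_R-h$ that defines $\mathcal D$ is $O(\varepsilon)$, uniformly in $R$. As $R\to\infty$, $h_R$ converges weakly on $S_d$ to a distribution $H$ covered by Proposition 4.1.

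In case (b), take $H$ from Proposition 4.2. Obtain $h_R$ by spreading each atom uniformly over a cap of radius $1/R$. Then $h_R$ is within $2\varepsilon$ of $h$ in $L^1$, and $h_R\to H$ weakly.

The map $W\mapsto1_{\operatorname{pos}(W)}\in L^1$ is continuous at every $p$-tuple whose convex hull misses the origin. In both cases almost every $p$-tuple from $H$ has this property. In (a) this is because the equatorial atoms lie in an open half of the equator. In (b) it is because the distinct members of the tuple are linearly independent.

Consequently $\|\mathrm{ASD}_{h_R}-\mathrm{ASD}_H\|_1\to0$. The two propositions give $w(\mathrm{ASD}_H)=0$. By upper semicontinuity, $h_R\in\mathcal U_r$ for large $R$. □

*A statistical application.* Let $\mathrm{ASD}_n$ be the empirical depth of a sample of size $n$ from any distribution $G$. At each point it is a $U$-statistic of degree $p$, with variance at most $p/(4n)$. Hence

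$$E\|\mathrm{ASD}_n-\mathrm{ASD}_G\|_1\le\tfrac12\sqrt{p/n}.$$

Let $H$ be recoverable, and reject it when $\|\mathrm{ASD}_n-\mathrm{ASD}_H\|_1>n^{-1/4}$. The level of this test tends to $0$. Its power tends to $1$ uniformly over all alternatives outside any fixed weak neighborhood of $H$.

**5. Local uniqueness for smooth densities in dimension two.** Call a $C^\infty$ density $h$ on $S_2$ *admissible* if:

(i) it has no balanced point;

(ii) every great circle on which $h$ vanishes identically bounds a hemisphere of probability one.

Positive densities satisfy (ii). So do compactly supported smooth densities $f$ on $\mathbb R^2$ for which $\{f>0\}$ is connected. For the latter, (i) says that there is no center of angular symmetry. We write $\|\cdot\|_2$ for the $L^2$ norm and $\|\cdot\|_{2,2}$ for the norm of $W^{2,2}(S_2)$.

THEOREM 5.1. *There is an integer $m$ for which the following hold.*

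(a) *Let $h$ be admissible. There are a constant $C$ and a finite-dimensional space $N$ of smooth functions, with orthogonal projection $P_N$, such that all smooth $g,g'$ in some $C^m$ neighborhood of $h$ satisfy*

$$\|g-g'\|_2\le C\big(\|\mathrm{ASD}_g-\mathrm{ASD}_{g'}\|_{2,2}+\|P_N(g-g')\|_2\big).$$

(b) *For $h$ in an open dense subset of the positive smooth densities, in the $C^\infty$ topology, one may take $N=\{0\}$. For $g,g'$ as in (a), we then have*

$$C^{-1}\|g-g'\|_2\le\|\mathrm{ASD}_g-\mathrm{ASD}_{g'}\|_{2,2}\le C\|g-g'\|_2.$$

Passing from an elliptic linearization to generic local uniqueness is a known strategy in inverse problems [see Stefanov and Uhlmann (2005)]. We have to prove ellipticity for the depth, and then remove the kernel.

*The linearized depth.* Define the symmetric trilinear map

$$T(f,g,\eta)(\theta)=\iiint1\{\theta\in\operatorname{pos}(x,y,z)\}f(x)g(y)\eta(z)\,dx\,dy\,dz,$$

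and put $T_{f,g}=T(f,g,\cdot)$. Then

$$\mathrm{ASD}_g-\mathrm{ASD}_{g'}=(T_{g,g}+T_{g,g'}+T_{g',g'})(g-g').\tag{5.1}$$

Let $e_\varphi$ be the unit tangent vector at $\theta$ with angle $\varphi$. The projection of $f$ along $\theta$ has circular density

$$\beta_\theta(\varphi)=\int_0^\pi f(\theta\cos t+e_\varphi\sin t)\sin t\,dt.$$

Write $\Delta_\theta=\Delta_{\beta_\theta}$. Let $\Lambda$ be the operator that multiplies $e^{ij\varphi}$ by $|j|$, so that

$$\Lambda q(\varphi)=\frac1{2\pi}\,\mathrm{p.v.}\!\int_0^{2\pi}\frac{q(\varphi)-q(\psi)}{1-\cos(\varphi-\psi)}\,d\psi.\tag{5.2}$$

PROPOSITION 5.1. *For smooth real $f$ and $g$, the operator $T_{f,g}$ maps $L^2$ to $W^{2,2}$ with norm at most $C\|f\|_{C^m}\|g\|_{C^m}$, where $C$ and $m$ are absolute constants. It has the form $A+A'R$, where $R\eta(x)=\eta(-x)$ and $A,A'$ are classical pseudodifferential operators of orders $-2$ and $-3$. When $f=g$, the principal symbol of $A$ is*

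$$\sigma(\theta,\xi)=-\frac{2\pi}{|\xi|^2}\Big\{\tfrac14\Lambda(\Delta_\theta^2)(\varphi)+i\,\Delta_\theta(\varphi)\big[\beta_\theta(\varphi)+\beta_\theta(\varphi+\pi)\big]\Big\},\tag{5.3}$$

*where $\xi$ has angle $\varphi+\pi/2$. If $f$ is admissible, this symbol vanishes nowhere.*

PROOF. Write $z=\theta\cos t+\omega\sin t$, with $\omega$ a unit tangent vector and $0\le t\le\pi$. Outside a null set, $\theta\in\operatorname{pos}(x,y,z)$ if and only if $\operatorname{arc}(x,y)$ meets $\operatorname{arc}(\theta,-z)$. The second arc leaves $\theta$ in the direction $-\omega$ and has length $\pi-t$.

Describe $(x,y)$ by the position $s$ of the crossing on this arc, the crossing angle $\psi$, and the distances $r_1,r_2$ from the crossing to $x$ and $y$. The kernel of $T_{f,g}$ becomes

$$\int_0^{\pi-t}\!\!\int_0^{2\pi}\!\!\iint_{\substack{r_1,r_2>0\\ r_1+r_2<\pi}}f(x)g(y)\sin(r_1+r_2)\,|\sin\psi|\,dr_1\,dr_2\,d\psi\,ds.$$

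This is a smooth function of $(\theta,\omega,t)$ up to $t=0$ and $t=\pi$. Its derivatives are bounded in terms of those of $f$ and $g$, and it vanishes at $t=\pi$.

We use a standard fact [Taylor (1996), Chapter 7, Section 2]. Suppose that a kernel on a surface is supported near the diagonal and equals, in polar coordinates, $t^j$ times a smooth function, with $j\ge0$ an integer. Then it defines a classical operator of order $-2-j$. The principal symbol is the Fourier transform, away from the origin, of the leading homogeneous term. The Sobolev operator norms are controlled by finitely many derivatives of the smooth factor. Applying this near $z=\theta$ and near $z=-\theta$ gives $A$, $A'$ and the norm bound.

Let $f=g$. At $t=0$ the kernel is $K(-\omega)$, where $K=K_{\beta_\theta}$ is the circular depth. Thus $\sigma(\theta,\cdot)$ is the Fourier transform of $K$, extended to be homogeneous of degree zero.

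At a frequency $\xi$ with angle $\psi$, the transform of $e^{ij\varphi}$ is $2\pi|j|(-i)^{|j|}e^{ij\psi}|\xi|^{-2}$. Put $\psi=\varphi+\pi/2$ and separate even and odd $j$. We obtain

$$\sigma=2\pi|\xi|^{-2}\big(\Lambda K_{\rm ev}-iK_{\rm odd}'\big)(\varphi),$$

where parity refers to $\varphi\mapsto\varphi+\pi$. By (2.3), $K_{\rm ev}=\text{const}-\Delta_\theta^2/4$. By (2.2), $K'_{\rm odd}(\varphi)=\Delta_\theta(\varphi)[\beta_\theta(\varphi)+\beta_\theta(\varphi+\pi)]$. This proves (5.3).

Now let $f$ be admissible. The function $\Delta_\theta$ is continuous and odd, so it has a zero. By (i) it is not identically zero. Hence $\Delta_\theta^2$ is nonconstant.

If the imaginary part of (5.3) vanishes, then either $\Delta_\theta(\varphi)=0$ or, by (ii), $|\Delta_\theta(\varphi)|=1$. So $\varphi$ is a global minimum or maximum of $\Delta_\theta^2$. By (5.2), the real part is then nonzero. □

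PROOF OF THEOREM 5.1. By Proposition 5.1, $T_{h,h}:L^2\to W^{2,2}$ is an elliptic operator plus a compact one. It therefore has a finite-dimensional kernel $N_h$ and is bounded below on $N_h^\perp$. Elements of $N_h$ are smooth, because the equation $A\eta=-A'R\eta$ gains a derivative at each iteration.

For $g,g'$ near $h$ in $C^m$, the operator in (5.1) is close in norm to $3T_{h,h}$. This proves (a) with $N=N_h$. It also proves the estimate in (b) when $N_h=\{0\}$, which is an open condition. It remains to show that this condition is dense. By homogeneity we may work with positive smooth functions of any total mass.

*Step 1.* Condition (i) is open by compactness. To see that it is dense, let $V$ be the ten-dimensional space spanned by the harmonics of degrees $1$ and $3$. The map $v\mapsto D_v$ is a bijection of $V$.

If $\theta$ is balanced for $h+v$, the four real Fourier coefficients of orders $1$ and $3$ of $D_h+D_v$ on $\theta^\perp$ vanish. These are four independent affine conditions on $v$. The pairs $(\theta,v)$ satisfying them form a manifold of dimension $8$, whose projection on $V$ is a null set.

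The function $h\mapsto\dim N_h$ is upper semicontinuous where (i) holds. It is thus locally constant on an open dense set. Suppose that it equals some $k>0$ near a function $h_0$ satisfying (i). We derive a contradiction, adapting the argument of Gordan and Noether (1876) for forms with vanishing Hessian.

*Step 2.* Near $h_0$, the projection $P_{N_h}$ is the spectral projection of $T_{h,h}^*T_{h,h}$ for a small fixed disc about zero. It therefore depends analytically on $h$ along lines. Fix $0\ne\zeta_0\in N_{h_0}$ and put $\zeta=\zeta(h)=P_{N_h}\zeta_0$. Let $J\eta\in L^2$ be the derivative of $\zeta$ in a smooth direction $\eta$.

The form

$$B(f_1,f_2,f_3,f_4)=\int T(f_1,f_2,f_3)(-x)\,f_4(x)\,dx$$

integrates $\prod f_i(x_i)$ over the quadruples whose convex hull contains the origin. It is bounded on $L^1$ in each argument and symmetric in all four.

Differentiating $T(h,h,\zeta)=0$ gives

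$$T(h,h,J\eta)+2T(h,\zeta,\eta)=0.\tag{5.4}$$

Pair this with $\zeta$ through $B$. The first term drops out, so $B(h,\zeta,\zeta,\eta)=0$ for every $\eta$. Thus $T(h,\zeta,\zeta)=0$ for all $h$ near $h_0$. Differentiating this identity gives

$$T(\zeta,\zeta,\eta)+2T(h,\zeta,J\eta)=0.\tag{5.5}$$

Pairing with $\zeta$ again shows that $T(\zeta,\zeta,\zeta)=0$ for all $h$ near $h_0$. A last differentiation gives

$$T(\zeta,\zeta,J\eta)=0.\tag{5.6}$$

*Step 3.* Take $h=h_0$. A differentiable family of projections satisfies $PP'P=0$, so $J\eta\perp N_h$. By (5.4), $J$ extends to a bounded operator on $L^2$. Modulo compact operators it equals $-2QT_{h,\zeta}$, where $Q$ is a parametrix for the elliptic part of $T_{h,h}$.

Let $\sigma_0,\sigma_1,\sigma_2$ be the principal symbols of $T_{h,h}$, $T_{h,\zeta}$, $T_{\zeta,\zeta}$. A classical operator of order $-2$ that is compact from $L^2$ to $W^{2,2}$ has zero principal symbol. So (5.5) and (5.6) give

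$$\sigma_2=4\sigma_1^2/\sigma_0,\qquad\sigma_2\sigma_1=0.$$

Hence $\sigma_1=\sigma_2=0$.

Apply (5.3) with $f=\zeta$. The real part of $\sigma_2=0$ shows that $D_\zeta^2$ is constant on every great circle. Since $D_\zeta$ is continuous and odd, it vanishes. By (2.1), $\zeta$ is even.

Now polarize (5.3) and take the imaginary part of $\sigma_1=0$. On any great circle $u^\perp$ with $D_h(u)\ne0$, parametrized by arc length, we find

$$\int_0^{2\pi}|\sin(s-s')|\,\zeta(s')\,ds'=0\quad\text{for all }s.$$

Applying $d^2/ds^2+1$ gives $\zeta(s)+\zeta(s+\pi)=0$. As $\zeta$ is even, it vanishes on this circle. By (i) such circles cover $S_2$. Thus $\zeta_0=0$, a contradiction. □

**6. Concluding remarks.**

REMARK 6.1. Liu and Singh judged ASD to give the finest ranking among their three depths. Theorem 4.1 gives a precise sense in which it also carries the most information. Adding an even function of integral zero to a density changes neither its hemisphere probabilities nor its mean arc distances. So ATD and ADD, even taken together, fail to determine $h$ unless $\min\{h(x),h(-x)\}=0$ a.e. Densities with that property form a closed nowhere dense subset of the densities in $L^1(S_d)$.

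REMARK 6.2. The exceptional set in Theorem 4.1(b) is larger than the class of antipodally symmetric densities, and condition (i) cannot simply be dropped from Theorem 5.1(a). The following example shows both.

EXAMPLE 6.1. Fix a pole $e\in S_d$. Choose a nonzero smooth odd function $f$ such that $D_f$ is supported in $\{|u\cdot e|>1/2\}$. Let $h$ be the uniform density plus a small multiple of $f$. It is smooth, positive and not antipodally symmetric. Every point of the pair of caps $Z=\{|x\cdot e|>\sqrt3/2\}$ is balanced.

Write $\theta=\sum\lambda_iW_i$. Then

$$2^p\,\mathrm{ASD}_h(\theta)=\sum_{I\subset\{1,\dots,p\}}E\prod_{i\in I}\operatorname{sgn}\lambda_i.$$

For $I\ne\emptyset$, the product is odd in each $W_i$ with $i\in I$. Only the odd part of $h$ enters through these variables.

Suppose that $W_j=x\in Z$ for some $j\notin I$. The product depends on each $W_i$, $i\in I$, only through the direction of its projection along $x$. That direction is antipodally symmetric by (2.1), so the conditional expectation is zero.

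It follows that ASD is unchanged when we add to $h$ any small even function that is supported in $Z$ and has integral zero.

REMARK 6.3. The two theorems have different limitations. Theorem 4.1 is global, but its proof uses remote bumps on $\mathbb R^d$ and narrow spikes on $S_d$. It does not decide whether a specified density, such as the normal, is recoverable. Theorem 5.1 applies to smooth densities on a compact space, but it compares only nearby densities. Its part (b) is proved for the full sphere, because Step 2 uses perturbations in both hemispheres. For compactly supported planar densities we obtain only part (a).
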